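# A Short Proof of the Asymptotic Theory of Groupwise Envelope Estimators

Claude

*Autonomous unpublished manuscript*

SUMMARY: Park, Su and Zhu (2017) showed that the groupwise envelope estimator is $\sqrt n$ consistent and asymptotically normal, and gave its asymptotic variance under normal errors. We give a short, self-contained proof of these results. The setting is theirs: fixed dimensions, known envelope dimension, a common immaterial covariance, and independent errors that are identically distributed within groups and have finite fourth moments. We make the usual conditions on the design and the group sizes explicit. In coordinates centered at the true envelope, the first-order condition is a linear equation whose coefficients converge. One sum of squares shows that the limiting equation is nonsingular and yields the variance. No Fisher information matrix, second derivative or generalized inverse is needed. The variance formula also holds without normality when the material and immaterial errors are independent. The efficiency comparison with a separate envelope fit follows for every group whose own envelope equals the common one.

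KEY WORDS: Asymptotic variance, Envelope model, Estimating equation, Reducing subspace.

## 1. Introduction

In an imaging genetic study, many regional brain volumes are regressed on genetic covariates, and both the coefficients and the error covariance may differ between groups such as men and women. With $L$ groups of sizes $n_1,\dots,n_L$ and $n=\sum_l n_l$, the regression is

$$
Y_{lj}=\mu_l+\beta_lX_{lj}+\varepsilon_{lj},\qquad l=1,\dots,L,\quad j=1,\dots,n_l, \tag{1}
$$

where $Y_{lj}\in\mathbb R^r$, $X_{lj}\in\mathbb R^p$, and $\varepsilon_{lj}$ has mean zero and covariance $\Sigma_l>0$. Park, Su and Zhu (2017) extended the envelope model of Cook, Li and Chiaromonte (2010) to (1) by letting the groups share one envelope subspace. Their main theoretical result, Propositions 1 and 2 of their paper, gives the rate, the limiting normality and the asymptotic variance of the resulting estimator.

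Their proof follows the standard route for envelope models, which rests on the theory of overparameterized structural models of Shapiro (1986). One forms the Jacobian $\mathbf G$ of all means, coefficients and covariances with respect to the envelope parameters, and the Fisher information $\mathbf J$ of model (1). The variance is then a block of $\mathbf G(\mathbf G^T\mathbf J\mathbf G)^\dagger\mathbf G^T$, where $\dagger$ denotes the Moore–Penrose inverse. The reduction of that block to closed form is not written out in their paper. The same formulation remains in use (Chang, Wang and Ding, 2026), and Osumi, Okazaki and Kawano (2026) have obtained an analogous closed form for groupwise predictor envelopes.

Here we prove the result directly, with every calculation shown. The proof has three steps. First, elementary determinant inequalities show that the estimated subspace is consistent. Second, one differentiation of the objective function gives an equation for the error in that subspace, and the matrix $T$ of the variance formula is the limit of its coefficient matrix. Third, the quadratic form of $T$ is a sum of squares, which shows both that $T$ is invertible and that it is the limiting covariance of the right side of the equation. We use no result from the envelope literature or from Shapiro's theory.

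Several ingredients come from earlier work. The first step is a multi-group version of the Fisher consistency argument of Cook and Zhang (2016), who also proved $\sqrt n$ consistency of the projection for one group; see also Zhang and Mai (2018). The coordinates in the second step were introduced for computation by Cook, Forzani and Su (2016), and are used in Bayesian envelope methods by Chakraborty and Su (2024) and Kim, Lee and Park (2026). Solving for a perturbed subspace in such coordinates is classical in matrix analysis (Stewart, 1973). That independence can replace normality in a variance formula is familiar from latent variable models (Browne and Shapiro, 1988). Our contribution is to center the coordinates at the true envelope and read the whole limit theory off the first-order condition. We know of no earlier derivation of the envelope variance along these lines.

Section 2 recalls the model and the estimator and lists the assumptions. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

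## 2. Methods

### 2.1 A Review of the Groupwise Envelope Model

We write $|M|$ for a determinant and $\|M\|$ for the Frobenius norm. The operator $\operatorname{vec}$ stacks columns, so that $\operatorname{vec}(MHN)=(N^T\otimes M)\operatorname{vec}(H)$. A subspace *reduces* a symmetric matrix if the matrix maps it into itself.

The envelope $\mathcal E$ is the intersection of all subspaces of $\mathbb R^r$ that reduce every $\Sigma_l$ and contain the columns of every $\beta_l$. Let $u=\dim\mathcal E$, and let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\operatorname{span}(\Gamma)=\mathcal E$. The groupwise envelope model is (1) with

$$
\beta_l=\Gamma\eta_l,\qquad \Sigma_l=\Gamma\Omega_l\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad l=1,\dots,L, \tag{2}
$$

where $\Omega_0$ is the same in all groups. Put $P=\Gamma\Gamma^T$ and $Q=I-P$. The material and immaterial errors are

$$
e_{lj}=\Gamma^T\varepsilon_{lj},\qquad z_{lj}=\Gamma_0^T\varepsilon_{lj}.
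$$

They are uncorrelated, with covariances $\Omega_l$ and $\Omega_0$.

### 2.2 Estimation Procedure

The covariates are centered within each group. Let $w_l=n_l/n$ and $S_{X,l}=n_l^{-1}\sum_jX_{lj}X_{lj}^T$. Let $B_l$ be the least squares estimator of $\beta_l$, and $S_l$ the residual covariance matrix with divisor $n_l$. Let

$$
S_Y=n^{-1}\sum_{l,j}(Y_{lj}-\bar Y_l)(Y_{lj}-\bar Y_l)^T .
$$

For an orthogonal matrix $(G,G_0)$ with $G\in\mathbb R^{r\times u}$, define

$$
F_n(G)=\sum_l w_l\log|G^TS_lG|+\log|G_0^TS_YG_0| . \tag{3}
$$

This depends only on $\operatorname{span}(G)$. The Schur complement formula gives $|G_0^TS_YG_0|=|S_Y|\,|G^TS_Y^{-1}G|$, so (3) differs by a constant from the objective function of Park et al. (2017).

Let $\hat P$ be the projection onto the span of any measurably chosen global minimizer of (3), and let $\hat Q=I-\hat P$. The groupwise envelope estimators are

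$$
\hat\beta_l=\hat PB_l,\qquad \hat\Sigma_l=\hat PS_l\hat P+\hat QS_Y\hat Q . \tag{4}
$$

### 2.3 Assumptions

Throughout, $r$, $p$ and $L$ are fixed, and the estimator uses the true dimension $u$.

- **(C1)** The errors are independent, identically distributed within each group, and have finite fourth moments.
- **(C2)** The covariates are nonrandom, $S_{X,l}\to\Sigma_{X,l}>0$, and $\liminf w_l>0$ for each $l$.
- **(C3)** $\max_{l,j}\|X_{lj}\|^2/n\to0$.

Conditions (C2) and (C3) are the usual design conditions for asymptotic normality of least squares. Park et al. (2017) take that asymptotic normality as given and leave the conditions implicit. Condition (C3) is used only in the central limit theorem. Appendix C shows that it holds automatically when each group's covariates are the centered initial terms of a fixed sequence with convergent sample covariance. It also shows that (C3) can be dropped for normal errors.

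## 3. Theoretical Properties

The results are numbered as in Park et al. (2017).

PROPOSITION 1: *Under model (1)–(2), (C1) and (C2), both $\hat\beta_l-\beta_l$ and $\hat\Sigma_l-\Sigma_l$ are $O_p(n^{-1/2})$ for every $l$.*

For the limit distribution, suppose that $w_l\to f_l$. This includes the case of constant group proportions treated by Park et al. (2017). Define

$$
T_l=(\eta_l\Sigma_{X,l}\eta_l^T+\Omega_l)\otimes\Omega_0^{-1}+\Omega_l^{-1}\otimes\Omega_0-2I_u\otimes I_{r-u},
\qquad T=\sum_lf_lT_l. \tag{5}
$$

When $u=0$ or $u=r$, these matrices are empty and all terms involving them are omitted.

PROPOSITION 2: *Assume model (1)–(2), (C1)–(C3) and $w_l\to f_l$ for every $l$. Then $T$ is positive definite, and the matrices $\sqrt n(\hat\beta_l-\beta_l)$ and $\sqrt n(\hat\Sigma_l-\Sigma_l)$, $l=1,\dots,L$, converge jointly in distribution to a normal law with mean zero.*

*Suppose further that the errors are normal or, more generally, that in every group*

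$$
E(z_{lj}\mid e_{lj})=0,\qquad \operatorname{cov}(z_{lj}\mid e_{lj})=\Omega_0 . \tag{6}
$$

*Then $\sqrt n\operatorname{vec}(\hat\beta_l-\beta_l)\xrightarrow{d}N(0,V_l)$, where*

$$
V_l=f_l^{-1}\Sigma_{X,l}^{-1}\otimes\Gamma\Omega_l\Gamma^T+(\eta_l^T\otimes\Gamma_0)\,T^{-1}(\eta_l\otimes\Gamma_0^T). \tag{7}
$$

Condition (6) holds whenever $e_{lj}$ and $z_{lj}$ are independent. The two terms in (7) come from the expansion

$$
\hat\beta_l-\beta_l=P(B_l-\beta_l)+\Gamma_0\hat A\eta_l+O_p(n^{-1}),
$$

in which $\hat A$ measures the tilt of the estimated envelope away from $\mathcal E$.

Next let $\hat\beta_{l,\mathrm{sep}}$ be the estimator (4) computed from group $l$ alone, with dimension $u$. The *own envelope* of group $l$ is the smallest subspace that reduces $\Sigma_l$ and contains the columns of $\beta_l$.

PROPOSITION 3: *Assume model (1)–(2), (C1)–(C3) and $w_k\to f_k$ for every $k$. Suppose that the own envelope of group $l$ is $\mathcal E$. Then $T_l$ is positive definite and $\sqrt n\operatorname{vec}(\hat\beta_{l,\mathrm{sep}}-\beta_l)$ is asymptotically normal with mean zero. Under (6), its asymptotic covariance $V_{l,\mathrm{sep}}$ is (7) with $T$ replaced by $f_lT_l$.*

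COROLLARY 4: *Under the assumptions of Proposition 3, including (6), $V_{l,\mathrm{sep}}\ge V_l$.*

Park et al. (2017) do not state the hypothesis on the own envelope. Their proof presupposes it, since it applies the one-group formula with the common $\Gamma$, and it cannot simply be omitted. Take $r=L=2$, $p=1$, $\Sigma_1=\Sigma_2=I$, $\beta_1=(1,0)^T$ and $\beta_2=0$. Then $u=1$, and $T_l=0$ for $l=2$, so the formula for $V_{2,\mathrm{sep}}$ is undefined. If group 2 is instead fitted with its own dimension, which is zero, its estimator has variance zero, whereas $V_2\ne0$.

## 4. Conclusion

The large-sample theory of the groupwise envelope estimator follows from consistency, one linear equation and one sum of squares. The minimality of the envelope enters twice: it makes the population minimizer unique, and it makes $T$ invertible. Normality enters the variance formula only through (6). Taking $L=1$ gives a direct proof of the variance formula of Cook et al. (2010). The argument does not cover an estimated or overstated dimension $u$, or a growing number of responses.

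## REFERENCES

Browne, M. W. and Shapiro, A. (1988). Robustness of normal theory methods in the analysis of linear latent variate models. *British Journal of Mathematical and Statistical Psychology* **41**, 193–208.

Chakraborty, S. and Su, Z. (2024). A comprehensive Bayesian framework for envelope models. *Journal of the American Statistical Association* **119**, 2129–2139.

Chang, L., Wang, Y., and Ding, S. (2026). Envelope model for GTEx data. arXiv:2611.17448.

Cook, R. D., Forzani, L., and Su, Z. (2016). A note on fast envelope estimation. *Journal of Multivariate Analysis* **150**, 42–54. Preprint: arXiv:1509.03767.

Cook, R. D., Li, B., and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with discussion). *Statistica Sinica* **20**, 927–1010.

Cook, R. D. and Zhang, X. (2016). Algorithms for envelope estimation. *Journal of Computational and Graphical Statistics* **25**, 284–300. Preprint: arXiv:1403.4138.

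Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd edition. Cambridge: Cambridge University Press.

Kim, S., Lee, K., and Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Osumi, S., Okazaki, A., and Kawano, S. (2026). Groupwise predictor envelope models for multivariate linear regression. arXiv:2608.24371.

Park, Y., Su, Z., and Zhu, H. (2017). Groupwise envelope models for imaging genetic analysis. *Biometrics* **73**, 1243–1253.

Shapiro, A. (1986). Asymptotic theory of overparameterized structural models. *Journal of the American Statistical Association* **81**, 142–149.

Stewart, G. W. (1973). Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Review* **15**, 727–764.

Zhang, X. and Mai, Q. (2018). Model-free envelope dimension selection. *Electronic Journal of Statistics* **12**, 2193–2216. Preprint: arXiv:1709.03945.

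## APPENDIX

### A: Expansion of the estimated envelope

Assume (C1), (C2) and $w_l\to f_l$. For an $r\times r$ matrix $M$, write

$$
M^{11}=\Gamma^TM\Gamma,\qquad M^{01}=\Gamma_0^TM\Gamma,\qquad M^{00}=\Gamma_0^TM\Gamma_0 .
$$

Every random matrix that we invert converges in probability to a nonsingular limit, and we work on the event, of probability tending to one, that the inverses exist.

Put $C_l=n_l^{-1}\sum_j\varepsilon_{lj}X_{lj}^T$ and $W_l=n_l^{-1}\sum_j\varepsilon_{lj}\varepsilon_{lj}^T$. By Chebyshev's inequality, $\bar\varepsilon_l$, $C_l$ and $W_l-\Sigma_l$ are $O_p(n^{-1/2})$. The least squares formulas give

$$
\begin{aligned}
B_l&=\beta_l+C_lS_{X,l}^{-1},\\
S_l&=W_l-\bar\varepsilon_l\bar\varepsilon_l^T-C_lS_{X,l}^{-1}C_l^T=W_l+O_p(n^{-1}),\\
S_Y&=\sum_lw_l\,(S_l+B_lS_{X,l}B_l^T).
\end{aligned} \tag{A.1}
$$

Hence, in probability, $S_l\to\Sigma_l$ and $S_Y\to\Sigma_Y=\sum_lf_l(\Sigma_l+\beta_l\Sigma_{X,l}\beta_l^T)$. Since $\Gamma_0^T\beta_l=0$, (A.1) also gives

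$$
S_l^{01}=W_l^{01}+O_p(n^{-1}),\qquad
S_Y^{01}=\sum_lw_l\,(W_l^{01}+\Gamma_0^TC_l\eta_l^T)+O_p(n^{-1}). \tag{A.2}
$$

Both are $O_p(n^{-1/2})$, because $\Sigma_l^{01}=0$.

If $u=0$ or $u=r$, then $\hat P=P$ and Appendix B applies with the terms in $\hat A$ omitted. In the three lemmas we therefore take $0<u<r$.

LEMMA 1: *$\hat P\to P$ in probability.*

*Proof.* We use three standard facts about a positive definite matrix $M$ (Horn and Johnson, 2013, Chapter 7):

1. If $N\ge0$, then $|M+N|\ge|M|$, with equality only if $N=0$.
2. The function $\log|M|$ is concave.
3. If $(G,G_0)$ is orthogonal, then $|G^TMG|\,|G_0^TMG_0|\ge|M|$, with equality only if $G_0^TMG=0$ (Fischer's inequality).

Let $F$ be (3) with $w_l,S_l,S_Y$ replaced by their limits. Applying the three facts in order,

$$
\begin{aligned}
F(G)&\ge\sum_lf_l\log|G^T\Sigma_lG|+\log\Big|\sum_lf_l\,G_0^T\Sigma_lG_0\Big|\\
&\ge\sum_lf_l\big(\log|G^T\Sigma_lG|+\log|G_0^T\Sigma_lG_0|\big)\;\ge\;\sum_lf_l\log|\Sigma_l| .
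\end{aligned}
$$

By (2), equality holds throughout at $G=\Gamma$. So at any minimizer of $F$, the first and third inequalities are equalities, which forces $G_0^T\beta_l=0$ and $G_0^T\Sigma_lG=0$ for all $l$. Then $\operatorname{span}(G)$ contains $\mathcal E$, and equals it because both have dimension $u$.

The orthogonal matrices form a compact set. Hence, for each $\delta>0$, the continuous function $F(G)-F(\Gamma)$ is bounded away from zero on $\{\|GG^T-P\|\ge\delta\}$. Compactness and joint continuity of (3) in $(G,G_0,w_l,S_l,S_Y)$ also give $\sup|F_n-F|\to0$ in probability. A minimizer $\hat G$ of $F_n$ satisfies $F(\hat G)-F(\Gamma)\le2\sup|F_n-F|$, and the lemma follows. ∎

LEMMA 2: *For every $H\in\mathbb R^{(r-u)\times u}$,*

$$
\operatorname{vec}(H)^TT_l\operatorname{vec}(H)=\big\|\Omega_0^{-1/2}H\eta_l\Sigma_{X,l}^{1/2}\big\|^2+\big\|\Omega_0^{-1/2}(H\Omega_l-\Omega_0H)\Omega_l^{-1/2}\big\|^2 . \tag{A.3}
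$$

*Consequently $T_l\ge0$ for every $l$, and $T>0$.*

*Proof.* The first square is $\operatorname{tr}(H^T\Omega_0^{-1}H\eta_l\Sigma_{X,l}\eta_l^T)$. The second is

$$
\operatorname{tr}(H^T\Omega_0^{-1}H\Omega_l)+\operatorname{tr}(H^T\Omega_0H\Omega_l^{-1})-2\operatorname{tr}(H^TH).
$$

These are the terms of (5), which proves (A.3).

If $\operatorname{vec}(H)^TT\operatorname{vec}(H)=0$, then $H\eta_l=0$ and $H\Omega_l=\Omega_0H$ for all $l$. The subspace $\{\Gamma x:Hx=0\}$ then contains the columns of every $\beta_l$. It also reduces every $\Sigma_l$, because $\Sigma_l\Gamma x=\Gamma\Omega_lx$ and $H\Omega_lx=\Omega_0Hx=0$. It therefore contains $\mathcal E$, so $H=0$. ∎

Now define $\hat A=\hat P^{01}(\hat P^{11})^{-1}$ and

$$
U_n=n^{-1/2}\sum_{l,j}\Big\{\Omega_0^{-1}z_{lj}(\eta_lX_{lj}+e_{lj})^T-z_{lj}e_{lj}^T\Omega_l^{-1}\Big\}. \tag{A.4}
$$

LEMMA 3: *We have $\sqrt n\operatorname{vec}(\hat A)=T^{-1}\operatorname{vec}(U_n)+o_p(1)=O_p(1)$, and*

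$$
\hat P=P+\Gamma_0\hat A\Gamma^T+\Gamma\hat A^T\Gamma_0^T+O_p(n^{-1}). \tag{A.5}
$$

*Proof.* For $A\in\mathbb R^{(r-u)\times u}$, put $R=\Gamma+\Gamma_0A$ and $R_0=\Gamma_0-\Gamma A^T$. Then $R^TR_0=0$ and $|R^TR|=|R_0^TR_0|=|I+A^TA|$. So the value of (3) at the subspace $\operatorname{span}(R)$ is

$$
\sum_lw_l\log|R^TS_lR|+\log|R_0^TS_YR_0|-2\log|I+A^TA| . \tag{A.6}
$$

By Lemma 1, $\hat A\to0$ in probability. The matrix $\hat R=\Gamma+\Gamma_0\hat A$ equals $\hat P\Gamma(\hat P^{11})^{-1}$, so it spans the estimated envelope. Hence $\hat A$ minimizes (A.6) over all $A$, and the gradient of (A.6) vanishes at $\hat A$.

Let $K_l$, $K_0$ and $K$ be the inverses of $R^TS_lR$, $R_0^TS_YR_0$ and $I+A^TA$ at $A=\hat A$. By the rule $d\log|M|=\operatorname{tr}(M^{-1}dM)$, half the gradient is

$$
\sum_lw_l\,(S_l^{01}+S_l^{00}\hat A)K_l-K_0(S_Y^{01}-\hat AS_Y^{11})-2\hat AK .
$$

Setting this to zero gives the exact equation

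$$
\Big\{\sum_lw_lK_l\otimes S_l^{00}+S_Y^{11}\otimes K_0-2K\otimes I\Big\}\operatorname{vec}(\hat A)
=\operatorname{vec}\Big(K_0S_Y^{01}-\sum_lw_lS_l^{01}K_l\Big). \tag{A.7}
$$

In probability, $K_l\to\Omega_l^{-1}$, $K_0\to\Omega_0^{-1}$, $K\to I$, $S_l^{00}\to\Omega_0$ and $S_Y^{11}\to\sum_lf_l(\Omega_l+\eta_l\Sigma_{X,l}\eta_l^T)$. So the matrix in braces converges to $T$, which is invertible by Lemma 2. By (A.2), $\sqrt n$ times the right side of (A.7) is $\operatorname{vec}(U_n)+o_p(1)$ and is $O_p(1)$. This proves the first claim.

Finally, (A.5) follows by expanding $\hat P=\hat R(I+\hat A^T\hat A)^{-1}\hat R^T$. ∎

### B: Proofs of the results in Section 3

**Proof of Proposition 1.** It suffices to show that every subsequence has a further subsequence along which the bounds hold. We may therefore assume $w_l\to f_l>0$. Substituting (A.1) and (A.5) into $\hat\beta_l=\hat PB_l$ gives

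$$
\hat\beta_l-\beta_l=PC_lS_{X,l}^{-1}+\Gamma_0\hat A\eta_l+O_p(n^{-1}). \tag{B.1}
$$

In particular $\hat QB_k=B_k-\hat\beta_k=O_p(n^{-1/2})$ for every $k$. By (A.1), $\hat QS_Y\hat Q=\sum_kw_k\hat QW_k\hat Q+O_p(n^{-1})$. Substituting into (4), and writing $D_l=\Gamma_0(\hat A\Omega_l-\Omega_0\hat A)\Gamma^T$, we get

$$
\hat\Sigma_l-\Sigma_l=P(W_l-\Sigma_l)P+\sum_kw_kQ(W_k-\Sigma_k)Q+D_l+D_l^T+O_p(n^{-1}). \tag{B.2}
$$

Every term in (B.1) and (B.2) is $O_p(n^{-1/2})$. ∎

**Proof of Proposition 2.** Lemma 2 gives $T>0$.

*Asymptotic normality.* Let $\xi_n$ be the vector of all entries of $\sqrt n\,C_l$ and $\sqrt n(W_l-\Sigma_l)$, $l=1,\dots,L$. Both $U_n$ and $\sqrt n\,PC_lS_{X,l}^{-1}$ are linear in $\xi_n$, with convergent nonrandom coefficients. By Lemma 3, $\sqrt n$ times (B.1) and (B.2) are linear in $\xi_n$ in the same sense, up to $o_p(1)$. By Slutsky's theorem it is enough to show that $\xi_n$ has a centered normal limit with covariance $\lim\operatorname{cov}(\xi_n)$.

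That limit exists by (C1) and (C2); note that $C_l$ and $W_l$ are uncorrelated because $\sum_jX_{lj}=0$. The vector $\xi_n$ is a sum of independent centered terms. The $(l,j)$ term has norm at most $c_{lj}\zeta_{lj}$, where

$$
\zeta_{lj}=1+\|\varepsilon_{lj}\|^2,\qquad c_{lj}=c\,n^{-1/2}(1+\|X_{lj}\|)
$$

and $c$ is a constant. We have $\sum c_{lj}^2=O(1)$ by (C2), and $c^*=\max c_{lj}\to0$ by (C3). For each $\delta>0$, the Lindeberg sum is therefore at most

$$
O(1)\,\max_lE\big[\zeta_{l1}^2\,1\{\zeta_{l1}>\delta/c^*\}\big],
$$

which tends to zero by (C1). The Lindeberg–Feller theorem gives the required limit.

*The variance.* Assume (6), which holds for normal errors because uncorrelated jointly normal vectors are independent. For any $H\in\mathbb R^{(r-u)\times u}$, (A.4) gives

$$
\operatorname{tr}(H^TU_n)=n^{-1/2}\sum_{l,j}z_{lj}^T\Omega_0^{-1}m_{lj},\qquad
m_{lj}=H\eta_lX_{lj}+(H\Omega_l-\Omega_0H)\Omega_l^{-1}e_{lj}.
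$$

Given all the material errors, the $m_{lj}$ are fixed and the $z_{lj}$ are independent with mean zero and covariance $\Omega_0$. Hence

$$
\operatorname{var}\{\operatorname{tr}(H^TU_n)\}=n^{-1}\sum_{l,j}E\big\|\Omega_0^{-1/2}m_{lj}\big\|^2 .
$$

Since $e_{lj}$ has mean zero and covariance $\Omega_l$, the average of these expectations over group $l$ converges to the right side of (A.3). Thus $\operatorname{cov}\{\operatorname{vec}(U_n)\}\to T$.

By (B.1) and Lemma 3,

$$
\sqrt n\operatorname{vec}(\hat\beta_l-\beta_l)=\sqrt n\operatorname{vec}(PC_lS_{X,l}^{-1})+(\eta_l^T\otimes\Gamma_0)T^{-1}\operatorname{vec}(U_n)+o_p(1).
$$

The first term has covariance $w_l^{-1}S_{X,l}^{-1}\otimes\Gamma\Omega_l\Gamma^T$. It is a function of the material errors, given which $U_n$ has mean zero, so the two terms are uncorrelated. Adding their limiting covariances gives (7). ∎

**Proof of Proposition 3 and Corollary 4.** By hypothesis, group $l$ alone satisfies model (1)–(2) with $L=1$ and the same $\Gamma$. Apply Proposition 2 to that group, with $n_l$ and $T_l$ in place of $n$ and $T$. Passing from the scale $\sqrt{n_l}$ to $\sqrt n$ multiplies the covariance by $f_l^{-1}$, which proves Proposition 3.

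Lemma 2 gives $T\ge f_lT_l>0$. Hence $T^{-1}\le(f_lT_l)^{-1}$, which proves Corollary 4. ∎

### C: Remarks on condition (C3)

**Fixed sequences.** Let $x_1,x_2,\dots$ be a sequence whose sample covariance converges, and put $s_m=\sum_{j\le m}\|x_j-\bar x_m\|^2$. Since $s_m/m$ converges,

$$
(1-1/m)\,\|x_m-\bar x_{m-1}\|^2=s_m-s_{m-1}=o(m).
$$

Then $\bar x_m-\bar x_{m-1}=(x_m-\bar x_{m-1})/m=o(m^{-1/2})$. So $\bar x_m$, and hence $x_m$, is $o(m^{1/2})$. It follows that $\max_{j\le m}\|x_j-\bar x_m\|^2=o(m)$, which is (C3) for the centered covariates.

**Normal errors.** In this case $C_l$ is exactly normal and independent of $S_l$. By (A.1), $\sqrt n(S_l-\Sigma_l)=\sqrt n(W_l-\Sigma_l)+o_p(1)$, which is asymptotically normal by the central limit theorem for identically distributed summands. So $\xi_n$ has the same limit as in Appendix B, and (C3) is not needed.
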